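# Dead-Ends in Constrained Agglomerative Clustering: Polynomial Inapproximability of the Achromatic Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Under cannot-link constraints, agglomerative clustering can stop at a dead-end, where no two clusters may be joined although a clustering with far fewer clusters exists. The size of the worst dead-end is the achromatic number $\psi$ of the constraint graph. The best known hardness factors for approximating this classical parameter were $2-\epsilon$ assuming $\mathbf P\ne\mathbf{NP}$, and $\Omega(\sqrt{\log n})$ under a stronger assumption. We prove that it is **NP**-hard to approximate $\psi$ within $n^{1/4-\epsilon}$, for every $\epsilon>0$. The reduction is deterministic and does not use the PCP theorem. It also shows that it is **NP**-hard to tell constraints under which every sequence of joins ends with nearly the fewest clusters from constraints under which some sequence loses a polynomial factor. For bipartite graphs, we rule out the factor $2^{(\log n)^{1-\epsilon}}$ under the Almost-Exponential Time Hypothesis.

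## 1 Introduction and motivation

A cannot-link (CL) constraint requires two instances to lie in different clusters. Davidson and Ravi [4] studied agglomerative clustering that obeys all such constraints. Their algorithm, restricted to CL-constraints, is outlined in Figure 1. They observed that it can reach a **dead-end**: every remaining join violates a constraint, although other joins would have produced many more levels of the dendrogram. They left open how such situations should be handled.

> **Constrained agglomerative clustering**
>
> **Input:** Instances, a distance between clusters, and CL-constraints.
>
> 1. Place each instance in a cluster of its own.
> 2. **while** some two clusters can be joined without violating a constraint, join a closest such pair.

*Figure 1: Agglomerative clustering with CL-constraints.*

A user would first like to know whether a given constraint set is at risk. This is a question about the **constraint graph** $G$, which has a node for each instance and an edge for each CL-constraint. As the positions of the instances vary, the final number of clusters can be as small as the chromatic number $\chi(G)$ and as large as the **achromatic number** $\psi(G)$ (Section 3.2).

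The achromatic number was introduced in 1967 [8], and its approximability has been studied since 1997 [3]. The known hardness results left room for a polylogarithmic approximation. We show that there is none unless $\mathbf P=\mathbf{NP}$: the ratio must be a power of the number of nodes. Table 1 compares our results with earlier ones.

| Graphs | Previous hardness factor | This paper |
|---|---|---|
| General | $2-\epsilon$, if $\mathbf P\ne\mathbf{NP}$ [11]; $\Omega(\sqrt{\log n})$, under (Q) [7] | $n^{1/4-\epsilon}$, if $\mathbf P\ne\mathbf{NP}$ |
| Bipartite | polylogarithmic, under (Q) [12] | $2^{(\log n)^{1-\epsilon}}$, under Almost-ETH |

*Table 1: Hardness of approximating $\psi$. Assumption (Q) is that NP does not have randomized quasi-polynomial time algorithms. Almost-ETH is defined in Section 5.*

Section 2 reviews earlier work. Section 3 relates dead-ends to $\psi$ and proves a bound used in both of our reductions. Section 4 proves the main theorem and draws its consequences for clustering. Section 5 treats bipartite graphs.

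Throughout, $n$ is the number of nodes of $G$, $[M]=\{1,\dots,M\}$, and logarithms are to base 2. We write $e(U)$ for the number of edges with both ends in $U$.

## 2 Previous work and contributions of this paper

Computing $\psi$ is **NP**-hard [15], even for bipartite graphs [6] and trees [2]. Chaudhary and Vishwanathan [3] obtained the first sublinear approximation ratio, $O(n/\sqrt{\log n})$, and conjectured that $O(\sqrt\psi)$ is attainable. Kortsarz and Krauthgamer [11] obtained $O(n\log\log n/\log n)$. Kortsarz and Shende [12] obtained $O(n^{4/5})$ for bipartite graphs.

On the negative side, [11] proves **NP**-hardness for the factor $2-\epsilon$, and [12] rules out $(\log n)^{1/4-\epsilon}$ on bipartite graphs under (Q). Halldórsson, Kortsarz, Radhakrishnan and Sivasubramanian [7] studied the variant in which clusters need not be independent sets. They showed that its approximation threshold is $\Theta(\sqrt{\log n})$, unless $\mathbf{NP}\subseteq\mathrm{RTIME}(n^{O(\log\log n)})$. Their lower bound carries over to $\psi$ and is, to our knowledge, the largest previously known.

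This paper makes three contributions. Firstly, we prove that approximating $\psi$ within $n^{1/4-\epsilon}$ is **NP**-hard. In view of [7], requiring the clusters to obey the constraints changes the approximability from polylogarithmic to polynomial. Secondly, we prove that harmless constraint sets cannot be efficiently told apart from very harmful ones. Thirdly, we reduce Densest $k$-Subgraph to the bipartite case, where a theorem of Manurangsi [13] then gives an almost polynomial factor.

The main reduction has two classical ingredients. One is the graph of conflicting literals of a formula, due to Karp [10]. The other is a dense triangle-free system of lines. Such systems go back to Ruzsa and Szemerédi [14] and to Erdős, Frankl and Rödl [5], and rest on Behrend's sphere argument [1]. Håstad and Wigderson [9] used related graphs to analyze probabilistically checkable proofs. What is new here is the way the two ingredients are combined: each clause corresponds to one direction of lines.

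## 3 Dead-ends and the achromatic number

### 3.1 Overview

We first check that $\psi$ measures exactly the worst behavior of the algorithm in Figure 1. We then show that $\psi$ is small whenever a few sparse sets contain all the independent sets.

### 3.2 Definitions and terminology

A **feasible clustering** of $G=(V,E)$ is a partition of $V$ into nonempty independent sets. Two disjoint sets of nodes **conflict** if an edge joins them.

**Definition 3.1** *A feasible clustering is **irreducible** [4] if every two of its clusters conflict. The largest number of clusters in an irreducible clustering is $\psi(G)$.*

Graph theorists call irreducible clusterings complete colorings. A feasible clustering with the fewest clusters is irreducible, so the smallest irreducible clustering has $\chi(G)$ clusters. An algorithm **approximates $\psi$ within $\rho$** if it always outputs a number between $\psi(G)/\rho$ and $\psi(G)$. It need not produce a clustering.

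**Observation 3.1** *(Every Dead-End Can Occur.) Let $C$ be an irreducible clustering. The instances can be placed on the real line so that the algorithm in Figure 1 ends at $C$ under single, complete, average or centroid linkage, however ties are broken.*

**Proof:** Place the $i$-th cluster of $C$ in the interval $[3i,3i+1]$. While the current clustering properly refines $C$, some permitted join has distance at most 1. Every join between different intervals has distance at least 2. So the algorithm reaches $C$, where it stops. ■

**Observation 3.2** *(Conflicts Persist.) If $G$ has $t$ disjoint nonempty independent sets that pairwise conflict, then $\psi(G)\ge t$.*

**Proof:** Add the remaining nodes as singletons and make permitted joins until none is left. No two of the $t$ sets end in the same cluster. ■

### 3.3 Bounding the size of a dead-end

**Lemma 3.1** *Let $L_1,\dots,L_K\subseteq V$, and suppose that every independent set is contained in some $L_c$. Then $V$ can be partitioned into sets $V_c\subseteq L_c$, possibly empty, such that*
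$$\psi(G)\le K+\sum_{c=1}^K\sqrt{2e(V_c)}.$$

**Proof:** Take an irreducible clustering with $\psi(G)$ clusters, and assign each cluster to one set $L_c$ that contains it. Let $t_c$ be the number of clusters assigned to $L_c$, and let $V_c$ be their union. Every two of these clusters are joined by an edge, and different pairs use different edges. Hence $\binom{t_c}{2}\le e(V_c)$, which gives $t_c\le1+\sqrt{2e(V_c)}$. Now sum over $c$. ■

## 4 Complexity results for general constraint graphs

### 4.1 Overview

**Theorem 4.1** *For every fixed $0<\epsilon<1/8$, it is **NP**-hard to distinguish graphs with $\psi(G)\ge n^{1-\epsilon}$ from graphs with $\psi(G)\le n^{3/4+\epsilon}$.*

Applying the theorem with $\epsilon/3$ in place of $\epsilon$, and using $\psi\le n$, gives the following.

**Corollary 4.1** *Let $0<\epsilon<1/4$. Unless $\mathbf P=\mathbf{NP}$, no polynomial time algorithm approximates the achromatic number within $n^{1/4-\epsilon}$, or within $\psi^{1/4-\epsilon}$.*

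The proof exploits the fact that a few additional constraints can remove every large dead-end.

**Example:** Take two nodes $a_p,b_p$ for each cell $p$ of an $m\times m$ grid. For $p\ne p'$, join $a_p$ to $b_{p'}$. Also join $a_p$ to $a_{p'}$ unless the cells share a column, and $b_p$ to $b_{p'}$ unless they share a row. The pairs $\{a_p,b_p\}$ form an irreducible clustering with $m^2$ clusters. Now add the edges $a_pb_p$. The graph becomes complete multipartite, with one part for each row and each column, so $\psi$ falls to $2m$. ■

Our reduction places a copy of a formula at each site of a structure that generalizes the grid. A satisfying assignment yields one cluster per site. If there is no such assignment, every cluster is confined to a sparse set associated with a line, and there are far fewer lines than sites.

### 4.2 A triangle-free system of lines

**Definition 4.1** *An **$s$-frame** consists of a finite set $P$ of **sites** and $s$ partitions of $P$. The blocks of the $i$-th partition are the **lines of direction $i$**. Sites on a common line are **collinear**. We require the following.*

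- *(F1) Two distinct sites are collinear in at most one direction.*
- *(F2) Any three distinct, pairwise collinear sites lie on a common line.*

Lines of different directions are counted separately, even if they are equal as sets.

Any set of two or more pairwise collinear sites lies on one line. Indeed, fix two of the sites. By (F1) they lie on a unique line, and by (F2) this line contains each of the others.

**Lemma 4.1** *For all integers $s,d,M\ge2$, there is an $s$-frame with $K$ lines such that*
$$M^{2d-2}/d\le|P|\le M^{2d}\qquad\text{and}\qquad K\le s(s+1)^dM^d.$$
*For fixed $d$, it can be constructed in time polynomial in $s$ and $M$.*

**Proof:** The squared Euclidean norm takes at most $dM^2$ values on $[M]^d$. Let $Q$ be the set of vectors having the most frequent value, so that $|Q|\ge M^{d-2}/d$. Put $P=[M]^d\times Q$. For $i\in[s]$, place $(x,v)$ and $(x',v')$ on the same line of direction $i$ if
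$$x+iv=x'+iv'.$$
Since $x+iv\in[(s+1)M]^d$, the bound on $K$ holds. The frame can be built by direct enumeration.

If the displayed equation holds for two values of $i$, then $v=v'$ and hence $x=x'$. This proves (F1).

For (F2), consider three distinct sites with
$$x_1+av_1=x_2+av_2,\qquad x_2+bv_2=x_3+bv_3,\qquad x_3+cv_3=x_1+cv_1.$$
If two of $a,b,c$ are equal, all three sites lie on a line of that direction. Otherwise, add the equations to obtain
$$(a-c)v_1+(b-a)v_2+(c-b)v_3=0.$$
The coefficients are nonzero and sum to zero. So one of the three vectors equals $\lambda u+(1-\lambda)w$, where $u,w$ are the other two and $0<\lambda<1$. We have
$$\|\lambda u+(1-\lambda)w\|^2=\lambda\|u\|^2+(1-\lambda)\|w\|^2-\lambda(1-\lambda)\|u-w\|^2.$$
All three vectors have the same norm, so $u=w$. Thus $v_1=v_2=v_3$, and then $x_1=x_2=x_3$, a contradiction. ■

### 4.3 The reduction

We reduce from the following **NP**-complete problem [10].

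**3-Satisfiability (3SAT)**

*Instance:* A formula $\Phi$ with $s\ge2$ clauses, the $i$-th being $y_{i1}\vee y_{i2}\vee y_{i3}$, where each $y_{ij}$ is a literal.

*Question:* Does some truth assignment satisfy every clause?

Given $\Phi$ and an $s$-frame with $K$ lines, we build the graph $G$ of Figure 2. It has $n=3s|P|$ nodes. The direction $a$ in rule (E3) is unique by (F1).

> **CreateConstraintGraph**
>
> **Nodes:** All triples $(p,i,j)\in P\times[s]\times[3]$. This node has site $p$, clause $i$ and literal $y_{ij}$.
>
> **Edges:** Join $(p,i,j)$ and $(p',i',j')$ in exactly the following cases.
>
> (E1) $p=p'$, and $y_{ij}$ is the negation of $y_{i'j'}$.
>
> (E2) $p\ne p'$, and the two sites are not collinear.
>
> (E3) $p\ne p'$, the two sites are collinear in direction $a$, and $a\in\{i,i'\}$.

*Figure 2: The constraint graph of a formula and a frame.*

**Lemma 4.2** *If $\Phi$ is satisfiable, then $\psi(G)\ge n/(3s)$.*

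**Proof:** Fix a satisfying assignment, and choose a true literal $y_{i,j(i)}$ in each clause $i$. For each site $p$, let
$$S_p=\{(p,i,j(i)):i\in[s]\}.$$
These sets are disjoint. Each is independent, since two true literals are never complementary.

Let $p\ne p'$. If the sites are not collinear, then $S_p$ and $S_{p'}$ conflict by (E2). If they are collinear in direction $a$, then (E3) joins $(p,a,j(a))$ to $(p',a,j(a))$. Observation 3.2 now gives $\psi(G)\ge|P|=n/(3s)$. ■

For a line $\ell$ of direction $a$, define
$$L_\ell=\{(p,i,j):p\in\ell,\ i\ne a\}.$$
Two distinct sites of $\ell$ are collinear in direction $a$ only, and no node of $L_\ell$ has clause $a$. Therefore **every edge inside $L_\ell$ is of type (E1)**.

**Lemma 4.3** *If $\Phi$ is unsatisfiable, then every independent set of $G$ is contained in some $L_\ell$, and*
$$\psi(G)\le K+\sqrt{3sKn}.$$

**Proof:** Let $I$ be a nonempty independent set. There are two cases.

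(a) *All nodes of $I$ have the same site $p$.* By (E1), no two of their literals are complementary, so some assignment makes all of these literals true. This assignment falsifies some clause $a$. Then no node of $I$ has clause $a$. Hence $I\subseteq L_\ell$, where $\ell$ is the line of direction $a$ through $p$.

(b) *At least two sites occur in $I$.* By (E2), these sites are pairwise collinear. So they all lie on one line $\ell$, say of direction $a$. For each node of $I$, there is another node of $I$ at a different site of $\ell$. The two are not adjacent, so by (E3) neither has clause $a$. Again $I\subseteq L_\ell$.

Now apply Lemma 3.1 to obtain disjoint sets $V_\ell\subseteq L_\ell$. All edges inside these sets are of type (E1), and each node lies on fewer than $3s$ such edges. Hence $\sum_\ell2e(V_\ell)\le3sn$. The Cauchy–Schwarz inequality gives
$$\psi(G)\le K+\sum_\ell\sqrt{2e(V_\ell)}\le K+\sqrt{K\cdot3sn}.\qquad\blacksquare$$

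**Proof of Theorem 4.1:** Fix an integer $d\ge5$ with $2d-3\ge3/\epsilon$. Given $\Phi$, put $M=(3s)^{d+1}$ and use the frame of Lemma 4.1. Since $d$ is a constant, $G$ is built in polynomial time.

Since $M\ge\max\{d,3s,4\}$ and $M\ge s(s+1)^d$, we have
$$n\ge M^{2d-3}\ge M^{d+2}\qquad\text{and}\qquad K\le M^{d+1}.$$
In particular, $3s\le M\le n^{1/(2d-3)}\le n^\epsilon$. So if $\Phi$ is satisfiable, Lemma 4.2 gives $\psi(G)\ge n^{1-\epsilon}$.

Next, $3sK\le M^{d+2}\le n$. In particular $K\le\sqrt{3sKn}$, and
$$2K\le K+\sqrt{3sKn}\le2\sqrt{M^{d+2}n}\le\sqrt{M^{d+3}n}\le n^{\frac12+\frac{d+3}{2(2d-3)}}\le n^{3/4+\epsilon}.\tag{1}$$
The last step holds because $\frac{d+3}{2(2d-3)}=\frac14+\frac{9}{4(2d-3)}$. So if $\Phi$ is unsatisfiable, Lemma 4.3 gives $\psi(G)\le n^{3/4+\epsilon}$. ■

A better frame cannot improve the exponent in this argument. By (F1), a site is determined by its lines in two directions. So every frame has $K\ge\sqrt{|P|}$, and the bound of Lemma 4.3 is always at least $|P|^{3/4}$.

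### 4.4 Consequences for agglomerative clustering

By Observation 3.1, the ratio $\psi/\chi$ is the worst factor by which the algorithm in Figure 1 can exceed the smallest feasible number of clusters.

**Theorem 4.2** *For every fixed $0<\epsilon<1/4$, it is **NP**-hard to distinguish the following cases for a constraint graph $G'$ with $n'$ nodes.*

*(a) Some sequence of permitted joins gets stuck with at least $(n')^{1/4-\epsilon}\chi(G')$ clusters.*

*(b) Every maximal sequence of permitted joins ends with at most $(1+\epsilon)\chi(G')$ clusters.*

**Proof:** Construct $G$ as in the proof of Theorem 4.1, with parameter $\eta=\epsilon/4$. By repeating clauses, we may assume that $n$ is large.

Every node lies in some $L_\ell$, because $s\ge2$. Each $L_\ell$ splits into two independent sets, according to whether the literal of a node is negated. By (1), $\chi(G)\le2K\le n^{3/4+\eta}$, whether or not $\Phi$ is satisfiable.

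Obtain $G'$ by adding $r=\lceil n^{3/4+2\eta}\rceil\le n$ nodes, each adjacent to all other nodes of $G'$. These are singletons in every feasible clustering, so
$$\chi(G')=\chi(G)+r\qquad\text{and}\qquad\psi(G')=\psi(G)+r.$$
Thus $r\le\chi(G')\le2r$ and $n'\le2n$. If $\Phi$ is satisfiable, then
$$\psi(G')/\chi(G')\ge n^{1/4-3\eta}/4\ge(n')^{1/4-\epsilon}.$$
If it is not, then $\psi(G')/\chi(G')\le1+n^{-\eta}\le1+\epsilon$. ■

The same difficulty arises without CL-constraints. The **$\gamma$-constraint** of [4] forbids joining clusters at distance greater than $\gamma$.

**Corollary 4.2** *Consider complete linkage under a $\gamma$-constraint alone, on a metric whose nonzero distances are 1 and 2. For every fixed $0<\epsilon<1/4$, it is **NP**-hard to approximate within $n^{1/4-\epsilon}$ the largest final number of clusters over all ways of breaking ties.*

**Proof:** Given a graph $G$, put adjacent nodes at distance 2 and all other pairs at distance 1. Let $\gamma=1$. Two clusters may be joined exactly when they do not conflict, and all permitted joins are tied. So the possible outcomes are exactly the irreducible clusterings of $G$. ■

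## 5 Complexity results for bipartite constraint graphs

CL-constraints are often generated from class labels [4]. With two labels, the constraint graph is bipartite. The graphs of Section 4 are not bipartite, so we use a different reduction, starting from Densest $k$-Subgraph.

Call a graph **$(q,\delta)$-sparse** if every set of $q$ nodes spans at most $\delta\binom q2$ edges.

**Theorem 5.1** *Given a graph $H$ with $m$ nodes and at least one edge, and an integer $2\le q\le m$, one can compute in polynomial time a positive integer $N$ and a bipartite graph $G$ with $O(m^4\log m)$ nodes such that the following hold.*

*(a) If $H$ has a clique of size $q$, then $\psi(G)\ge N/2$.*

*(b) If $H$ is $(q,\delta)$-sparse, where $0<\delta\le1$, then $\psi(G)\le16\,\delta^{1/8}N$.*

The proof is given in Appendix A.

The **Almost-Exponential Time Hypothesis** (Almost-ETH) [13] states that for no constant $\beta>0$ can 3SAT on $v$ variables be decided in time $O(2^{v^{1-\beta}})$. We use the following result.

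**Theorem 5.2** (Manurangsi [13, Theorem 1]) *Assume Almost-ETH, and fix $0<\epsilon<1$. No polynomial time algorithm, given an $m$-node graph and an integer $q\le m$, distinguishes graphs with a clique of size $q$ from $(q,2^{-(\log m)^{1-\epsilon}})$-sparse graphs.*

**Corollary 5.1** *Assume Almost-ETH, and fix $0<\epsilon<1$. No polynomial time algorithm approximates the achromatic number of bipartite graphs within $2^{(\log n)^{1-\epsilon}}$.*

**Proof:** Use Theorem 5.2 with $\epsilon/2$. Inputs with $q=1$ or with no edge are trivial. For the others, the two bounds in Theorem 5.1 differ by the factor
$$2^{(\log m)^{1-\epsilon/2}/8-5}.$$
For large $m$ we have $n\le m^5$, so this factor exceeds $2^{(\log n)^{1-\epsilon}}$. ■

## 6 Conclusions

The worst dead-end allowed by a set of CL-constraints has $\psi(G)$ clusters, and this number is **NP**-hard to approximate within $n^{1/4-\epsilon}$. Unless $\mathbf P=\mathbf{NP}$, no efficient test on the constraints separates sets for which the order of joins hardly affects the final number of clusters from sets for which it changes that number by a polynomial factor.

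We have not determined the exact exponent. The value $1/4$ is the limit of our argument, but we prove no matching algorithm. A natural target is an algorithm that finds an irreducible clustering with $\psi^{3/4-o(1)}$ clusters. Our bipartite bound is weaker and needs a stronger assumption, and we do not know whether a polynomial factor is **NP**-hard in that case.

## 7 Appendix A

### Proof of Theorem 5.1

We first overlay many copies of $H$ to form a graph $H^*$, so that one clique of $H$ yields disjoint cliques covering half of $H^*$.

Choose a prime $p$ with $m\le p\le2m$. Add isolated nodes to $H$ so that its node set is the field $\mathbb F_p$. This preserves the hypotheses of both (a) and (b). Put
$$W=\mathbb F_p^4,\qquad N=p^4,\qquad K=p^3\lceil p/q\rceil\le2N/q.$$

For $a\in\mathbb F_p$, let $v_a=(1,a,a^2,a^3)$. By the Vandermonde determinant, any four or fewer of these vectors are linearly independent. In this appendix, a *line of direction $a$* is a set $\{x+tv_a:t\in\mathbb F_p\}$. There are $p^3$ lines of each direction, and two distinct elements of $W$ lie on at most one line.

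The graph $H^*$ has node set $W$. Two nodes $x,y$ are adjacent if they lie on a line of some direction $a$ and $\{x_1+a,\,y_1+a\}$ is an edge of $H$. Here $x_1$ denotes the first coordinate of $x$. Thus each line of direction $a$ induces a copy of $H$, through the bijection $x\mapsto x_1+a$.

**Proposition 7.1** *If $H$ has a clique $Q$ of size $q$, then at least $N/2$ nodes of $H^*$ can be covered by at most $K$ disjoint cliques.*

**Proof of proposition:** Choose $\lceil p/q\rceil$ directions independently and uniformly. For a fixed $x\in W$, the probability that $x_1+a\notin Q$ for every chosen $a$ is at most $(1-q/p)^{p/q}<1/2$. So for some choice, at least half of the nodes $x$ satisfy $x_1+a\in Q$ for a chosen $a$.

On each line of a chosen direction $a$, the nodes with $x_1+a\in Q$ form a clique. This gives at most $K$ cliques. Make them disjoint by keeping each covered node in only one of them. ■

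If $H$ is $(q,\delta)$-sparse, then $\delta\binom q2\ge1$, because $H$ has an edge. Hence
$$1/q\le\sqrt\delta.\tag{2}$$

**Proposition 7.2** *If $H$ is $(q,\delta)$-sparse, then every set $U\subseteq W$ of size $b$ spans at most $\delta^{1/4}(b+q)^2$ edges of $H^*$.*

**Proof of proposition:** Any $t$ nodes of $H$ span at most $\delta\max\{t,q\}^2/2$ edges. For $t\le q$ this follows by enlarging the set, and for $t\ge q$ by averaging over its $q$-subsets.

For a line $\ell$, let $b_\ell=|U\cap\ell|$ and $e_\ell=e(U\cap\ell)$. Then $2e_\ell\le\delta(b+q)^2$ and $2e_\ell\le b_\ell^2$. Taking the geometric mean gives
$$2e_\ell\le\sqrt\delta\,(b+q)\,b_\ell.$$

Let $D$ be the sum of the squared degrees in $H^*[U]$. It counts the triples $(x,y,z)\in U^3$ for which $xy$ and $xz$ are edges. These triples are of two kinds.

(i) *The edges $xy$ and $xz$ have the same direction.* This includes the case $y=z$. Since two nodes lie on at most one line, the number of such triples is at most
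$$\sum_\ell2e_\ell(b_\ell-1)\le\sqrt\delta\,(b+q)\sum_\ell b_\ell(b_\ell-1)\le\sqrt\delta\,(b+q)\,b^2.$$

(ii) *The edges have different directions.* Then $y-z=(y-x)+(x-z)$ is a sum of nonzero multiples of two different vectors $v_a$. By linear independence, $y-z$ determines these two summands up to order. So each pair $(y,z)$ allows at most two nodes $x$, and there are at most $2b^2$ such triples.

By (2), $2\le2\sqrt\delta\,(b+q)$, so $D\le3\sqrt\delta\,(b+q)b^2$. The Cauchy–Schwarz inequality now gives
$$(2e(U))^2\le bD\le3\sqrt\delta\,(b+q)^4,$$
which implies the claim. ■

**Construction of $G$.** Let $r=\lceil\log K\rceil$, so that $K\le2^r\le4N/q$. The graph $G$ is the disjoint union of the following bipartite graphs.

1. The graph $G_0$ has nodes $x^0,x^1$ for each $x\in W$. It joins $x^0$ to $y^1$ whenever $x$ and $y$ are adjacent in $H^*$.
2. For each $h\in[r]$, the graph $G_h$ is complete bipartite, with sides $\{(x,h,0):x\in W\}$ and $\{(x,h,1):x\in W\}$.

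Thus $G$ has $2(r+1)N=O(m^4\log m)$ nodes and is built in polynomial time.

**Part (a):** Give the cliques of Proposition 7.1 distinct labels in $\{0,1\}^r$. For a node $x$ in the clique labeled $\sigma$, let
$$S_x=\{x^0,x^1\}\cup\{(x,h,\sigma_h):h\in[r]\}.$$
These sets are disjoint and independent. If distinct nodes $x,y$ lie in the same clique, then $S_x$ and $S_y$ conflict through the edge $x^0y^1$. Otherwise their labels differ in some position $h$, and they conflict in $G_h$. By Observation 3.2, $\psi(G)\ge N/2$.

**Part (b):** For $\sigma\in\{0,1\}^r$, let $L_\sigma$ consist of all nodes of $G_0$ together with side $\sigma_h$ of each $G_h$. An independent set meets at most one side of each $G_h$, so it lies in some $L_\sigma$. All edges inside $L_\sigma$ belong to $G_0$.

Take the sets $V_\sigma$ given by Lemma 3.1. Let $b_\sigma$ be the number of nodes of $G_0$ in $V_\sigma$, so that $\sum_\sigma b_\sigma=2N$. These nodes are copies of at most $b_\sigma$ nodes of $H^*$, and each edge of $H^*$ gives two edges of $G_0$. By Proposition 7.2,
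$$e(V_\sigma)\le2\delta^{1/4}(b_\sigma+q)^2.$$
Lemma 3.1 and (2) therefore give
$$\psi(G)\le2^r+2\delta^{1/8}\sum_\sigma(b_\sigma+q)\le\frac{4N}{q}+2\delta^{1/8}(2N+4N)\le16\,\delta^{1/8}N.\qquad\blacksquare$$
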